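# Exact robustness to adversarial perturbations in nearly linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds on the size of adversarial perturbations can be computed at about the cost of evaluating a network, but they may miss the true value by many orders of magnitude, and the loss compounds with depth. General exact methods take exponential time. We show that for networks with analytic activations, such as sigmoid, tanh, softplus and GELU, the price of exactness depends on conditioning rather than size. Our algorithm returns an adversarial perturbation whose Euclidean norm is guaranteed to lie within $2^{-p}$ of the global minimum. It runs in time $N\big((p+1)^{\mathrm{poly}(\kappa)}+\mathrm{poly}(\kappa\log N)\big)$, where $N$ is the size of the network and $\kappa$ is a condition number. This number involves the true derivatives of the network near the sample. It contains no explicit dependence on dimension, width, depth or a product of weight norms, and it need not be known in advance. When a bound on the derivatives is supplied, the algorithm is deterministic and linear in $N$. Under standard complexity assumptions, neither smoothness nor an exponential dependence on a power of $\kappa$ can be dispensed with.

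## 1 Introduction

The prediction of a neural network can often be changed by a very small modification of its input [Szegedy et al., 2014]. The natural measure of this weakness is the distance from a sample to the decision boundary. Attacks bound this distance from above and certificates bound it from below, but the distance itself is the value of a non-convex problem in high dimension and usually remains unknown.

Peck et al. [2017] sought a guarantee cheap enough for model selection. They pass a radius backwards through the network, one layer at a time, in linear time. In their experiments the mean bound is about seven orders of magnitude below the mean attack on MNIST, and more than ten on CIFAR-10. They ask how tight such bounds are, how errors accumulate over the layers, and how much smaller a perturbation can be made by exploiting non-linearity.

In this paper we show that, for well-conditioned smooth networks, essentially the same time budget suffices to find the minimal perturbation to any number of digits. There are two obstacles. First, a search at resolution $\varepsilon$ has a cost exponential in a power of $1/\varepsilon$, whereas we want a cost polynomial in $\log(1/\varepsilon)$. Second, a guarantee needs bounds on the derivatives over a whole ball, and multiplying layer norms to obtain them brings back the accumulated error.

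Both are overcome by one observation. A perturbation of bounded norm moves only a bounded number of neurons appreciably, and each neuron is strongly coupled to only a bounded number of others. Appreciable non-linear effects are therefore confined to small connected clusters of neurons, and these can be listed.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the main theorem and its three components. Section 5 examines the condition number, and Section 6 concludes. All proofs are in the appendices.

## 2 Related work

Two lines of research bear on the result: explanations of adversarial perturbations, and methods for bounding their size.

### 2.1 Hypotheses

Goodfellow et al. [2015] attribute adversarial examples to nearly linear behaviour. For random weights, a single gradient step provably succeeds [Bartlett et al., 2021; Montanari and Wu, 2022]. Liu et al. [2020] explain the linearity of wide networks in their parameters by the small entries of backpropagated vectors. For trained networks, Fawzi et al. [2018] observe that the decision boundary is flat in most directions. Our proofs use a deterministic version of this picture, in which the departures from linearity are found explicitly.

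### 2.2 Proposed algorithms

Efficient lower bounds come from local Lipschitz estimates [Hein and Andriushchenko, 2017], linear relaxations [Wong and Kolter, 2018; Weng et al., 2018] and semidefinite programs [Fazlyab et al., 2019]. In general they leave a gap [Salman et al., 2019]. Exact verification is NP-hard for ReLU networks [Katz et al., 2017]. Hardness persists under random parameter noise [Soltanalian, 2026] and for smooth activations [Bournez et al., 2026].

The closest earlier results give exact answers when the problem is effectively convex. Croce et al. [2019] do so when the nearest boundary point lies in the linear region of the sample. Dvijotham et al. [2018] treat one smooth hidden layer and a sufficiently small radius. Singla and Feizi [2020] treat deep smooth networks when a global curvature bound makes the Lagrangian convex at the optimal multiplier. On MNIST their exactness test succeeds for 20–44% of the samples after curvature regularization, and for at most about 2% without it. Our theorem has no such smallness condition. It allows multiple local minima and a duality gap, and it needs no global curvature bound.

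We borrow several ideas. Covering the gradients of a function by a short list is central to Chatterjee and Dembo [2016]. Eliminating all but a few variables by a contraction is the Lyapunov–Schmidt reduction [cf. Amann and Zehnder, 1980]. Our objective is the classical exact penalty, also used by Carlini and Wagner [2017]. We further use the perceptron covering argument [Zhang, 2002], locality in graphs of bounded degree [Seese, 1996], and sketches for the large entries of a matrix product [Charikar et al., 2002; Pagh, 2013].

## 3 Theoretical framework

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{poly}$ for a polynomial with absolute coefficients and degree. Time is counted in real operations: arithmetic, comparisons, square roots, random bits, and evaluations of an activation or its derivative.

A classifier is the sign of a function $f:\mathbb R^d\to\mathbb R$; several classes are treated in Appendix A.4. Fix a sample $x$ with $f(x)>0$, and let $X_r=\{y:\|y-x\|\le r\}$. The *robustness* at $x$ is
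$$\Delta=\min\{\|\delta\| : f(x+\delta)\le 0\}.$$
The *crossing rate* is
$$\gamma=\inf_{\|y-x\|<\Delta}\ \frac{f(y)}{\Delta-\|y-x\|}.$$
Lowering the output bias by $t<f(x)$ reduces $\Delta$ by at most $t/\gamma$, so $1/\gamma$ measures the sensitivity of the answer. For a linear classifier, $\gamma$ is the norm of the weight vector.

### 3.1 Families of classifiers

A *network* has neurons $1,\dots,n$, whose pre-activations $z=z(y)$ satisfy
$$z=Uy+W g(z)+b,\qquad f(y)=z_n(y).$$
Here $W$ is strictly lower triangular and $g$ applies an activation $g_i$ to coordinate $i$. The *size* $N$ is $n+d$ plus the number of non-zero entries of $U$ and $W$, so a forward pass costs $O(N)$. This includes fully-connected and convolutional layers, average pooling, batch normalization at test time, skip connections and unrolled recurrent layers.

**Assumption 3.1.** *Each $g_i$ is real on $\mathbb R$ and holomorphic on the strip $|\mathrm{Im}\,t|<1$, where $|g_i'|\le B$ and $|g_i''|\le B$ for a known constant $B$.*

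The identity, sigmoid, tanh, softplus, swish and GELU satisfy this with an absolute constant. Put $D(y)=\mathrm{diag}\,g'(z(y))$ and
$$J(y)=(I-WD(y))^{-1}U,\qquad A(y)=(I-WD(y))^{-1}W.$$
Then $J(y)$ is the Jacobian of $z$, and $A(y)_{ij}$ is the derivative of $z_i$ with respect to a quantity added to the output of neuron $j$. Multiplying a vector by either matrix or its transpose costs $O(N)$. We abbreviate $J=J(x)$ and $A=A(x)$.

The network is *$P$-stable* on a set if $\|J(y)\|\le P$ and $\|A(y)\|\le P$ throughout that set. Let $K$ be the least number for which it is $K$-stable on $X_{3\Delta}$. The *condition number* of the sample is
$$\kappa=\max\{2,\ B,\ K,\ \Delta,\ 1/\gamma\}.$$

For a chain of $L$ hidden layers, $K$ is at most $L+1$ times the largest norm of a Jacobian between two layers on $X_{3\Delta}$. This can be exponentially smaller than the product of the weight norms. If all weight matrices have norm at most $1$ and $|g_i'|\le1$ on $\mathbb R$, then $K\le L+1$ at every width. If, in addition, the network is a recurrent layer whose recurrent matrix has norm $w<1$, then $K\le 2/(1-w)$ at every sequence length.

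## 4 Computing the robustness exactly

Our main result is the following.

**Theorem 4.1.** *Given a network satisfying Assumption 3.1, a sample with $\kappa<\infty$ and an integer $p\ge1$, one can compute a perturbation $\delta$ such that*
$$f(x+\delta)<0\qquad\text{and}\qquad \|\delta\|-2^{-p}\le\Delta\le\|\delta\|.$$
*No knowledge of $K$, $\Delta$ or $\gamma$ is required.*

1. *A randomized algorithm does this, with probability at least $1-1/N$, in time*
$$N\big((p+1)^{\mathrm{poly}(\kappa)}+\mathrm{poly}(\kappa\log N)\big).$$
2. *A deterministic algorithm does it in time $N(p+1)^{\mathrm{poly}(\kappa)}+O(N^3\log\kappa)$.*
3. *If a number $\bar K$ is supplied for which the network is $\bar K$-stable on $\mathbb R^d$, a deterministic algorithm does it in time $N(p+1)^{\mathrm{poly}(\kappa+\bar K)}$.*

For bounded $\kappa$, the cost is thus that of $\mathrm{poly}(p\log N)$ forward passes. The algorithm has three components, which Appendix A.4 combines. From now on, $P\ge\max\{100,2B\}$ and $0<r\le P$.

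### 4.1 Listing the gradients

We first work backwards from the output. We follow only strong couplings between neurons, and only for a bounded number of steps, however deep the network is.

**Theorem 4.2.** *Suppose the network is $P$-stable on $X_r$, and let $0<\varepsilon\le1$. In deterministic time $N2^{\mathrm{poly}(P/\varepsilon)}$ one can list $2^{\mathrm{poly}(P/\varepsilon)}$ vectors such that every $\nabla f(y)$ with $y\in X_r$ is within $\varepsilon$ of one of them.*

The proof is in Appendix A.1.

### 4.2 Passing to arbitrary precision

For $0<\lambda\le P$ and $0<\tau\le 1/4$, define
$$\Phi(y)=\tfrac12\|y-x\|^2+\lambda\max\{f(y)+\tau,\,0\}.\tag{1}$$
At a minimizer, $y-x$ is a multiple of $\nabla f(y)$. The list therefore locates every minimizer in $X_r$ approximately. We use it at a single resolution, independent of $\tau$. Near each location, the stationarity equation reduces *exactly* to an analytic problem in $\mathrm{poly}(P)$ variables.

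**Theorem 4.3.** *Suppose the network is $P$-stable on $X_r$. In deterministic time $N(\log_2(1/\tau))^{\mathrm{poly}(P)}$ one can compute a point $\hat y$ with the following property. If $\Phi$ has a global minimizer in $X_r$, then $\Phi(\hat y)\le\min_{\mathbb R^d}\Phi+\tau$.*

The proof is in Appendix A.2.

### 4.3 Certifying stability

It remains to establish stability without multiplying layer norms. We show that any instability on the ball is witnessed by a small cluster, and that a stable network has no such cluster.

**Theorem 4.4.** *Suppose $\|J\|,\|A\|\le P$. After a randomized preprocessing step of cost $N\,\mathrm{poly}(P\log N)$, which fails with probability at most $1/(NP)$, every $r\le P$ can be tested in time $N2^{\mathrm{poly}(P)}$ with these guarantees:*

- *if the network is $P$-stable on $X_{3r}$, the test accepts;*
- *if the test accepts, the network is $P^7$-stable on $X_r$.*

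*The preprocessing can instead be done deterministically in time $O(N^2)$.*

The loss from $P$ to $P^7$ is incurred once for the whole network. The proof is in Appendix A.3.

## 5 The role of the condition number

A small crossing rate is exceptional for every network.

**Proposition 5.1.** *Let $\gamma_0>0$. Among the thresholds $t$ with $\min_{X_r}f\le t<f(x)$, those for which $f-t$ has crossing rate below $\gamma_0$ have Lebesgue measure at most $2r\gamma_0$.*

The search is needed only when some neurons are strongly coupled. Otherwise the linearity hypothesis holds, under a condition that concerns the sample alone.

**Proposition 5.2.** *Suppose $\|J\|,\|A\|\le P$ and $|A_{ij}|\le\eta\le P^{-13}$ for all $i,j$. Then $\|\nabla f(y)-\nabla f(x)\|\le P^9\eta$ on $X_P$.*

In general, however, the form of Theorem 4.1 is forced. The next statement adapts a standard reduction from Max-Cut to matrix norms.

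**Proposition 5.3.** *Consider networks with one hidden layer, $K\le2$ and $\gamma\ge1$.*

1. *Under the Exponential Time Hypothesis, the task of Theorem 4.1 cannot be solved in deterministic time $2^{\kappa^{o(1)}}\mathrm{poly}(N)$, even for $p=1$.*
2. *For ReLU activations, the task is NP-hard even when $\Delta\le1$ and $p=O(\log N)$.*

These propositions are proved in Appendix A.5.

## 6 Conclusion and future work

For smooth networks with bounded condition number, the minimal Euclidean adversarial perturbation can be found and certified in nearly linear time, at a cost polynomial in the number of digits. Models can then be compared by their actual robustness on well-conditioned samples, with no error accumulating over the layers.

The result is one of complexity theory. The polynomials in the exponents have very high degree, we report no experiments, and the algorithm is not practical as written. It does not cover ReLU, max pooling or other perturbation norms. Reducing the exponents is the main open task. It would also be useful to measure how large the clusters of strongly coupled neurons are in trained networks.

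# A Proofs of the main results

## A.1 Listing the gradients

Set $\theta=\varepsilon P^{-7}$, $k=\lceil P^6/\theta^2\rceil$ and $\eta=\theta/k$. Draw an arc $j\to i$ when $|A_{ji}|>\eta$. Each row of $A$ has norm at most $P$, so the out-degrees are at most $m=P^2/\eta^2$. The arcs leaving a neuron are found by one backward pass.

Call a set of at most $k$ neurons *rooted* if it contains $n$ and each of its elements is reachable from $n$ within the set. A rooted set is built from $\{n\}$ by repeatedly adding an out-neighbour of a member. There are at most $(2km)^k$ of them, and they can be listed in time $N2^{\mathrm{poly}(P/\varepsilon)}$.

The algorithm outputs $J^Tv$ for every $v$ that is supported on a rooted set and whose entries are multiples of $\varepsilon/(2Pk)$ in $[-4P^2,4P^2]$. The length of the list and the running time are as claimed.

Fix $y\in X_r$ and put $E=D(y)-D(x)$. Then $\|E\|\le P$. Stability gives $\|z(y)-z(x)\|\le P^2$, and hence $\|E\|_F\le P^3/2$. With $M=I-EA^T$, Lemma B.1 gives
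$$\nabla f(y)=J^TM^{-1}e_n,\qquad \|M^{-1}\|\le 1+P^2\le 2P^2.$$

The set $S=\{n\}\cup\{i:|E_{ii}|>\theta\}$ has at most $k$ elements. Let $E'$ be $E$ with the entries outside $S$ set to zero. Let $A'$ be $A$ with those entries in $S\times S$ that have modulus at most $\eta$ set to zero. Then $M'=I-E'A'^T$ satisfies
$$\|M-M'\|\le\theta P+Pk\eta=2P\theta.$$
Consequently $\|M'^{-1}\|\le4P^2$, and $v'=M'^{-1}e_n$ satisfies
$$\|\nabla f(y)-J^Tv'\|\le P\cdot2P^2\cdot2P\theta\cdot4P^2\le\varepsilon/2.$$

The matrix $E'A'^T$ is nilpotent, so $v'=\sum_{t\ge0}(E'A'^T)^te_n$. This vector is supported on the neurons reachable from $n$ within $S$, which form a rooted set. Rounding its entries towards zero to the grid changes $J^Tv'$ by at most $\varepsilon/2$. This proves Theorem 4.2. $\square$

## A.2 Passing to arbitrary precision

Let $y^\circ\in X_r$ be a global minimizer of $\Phi$. Since $\Phi$ is the maximum of two smooth functions, a convex combination of their gradients vanishes at $y^\circ$. Thus
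$$y^\circ=x-\mu^\circ\nabla f(y^\circ)\qquad\text{for some }\mu^\circ\in[0,\lambda].\tag{2}$$

**Step 1: candidates.** Put $\rho=P^{-11}$ and apply Theorem 4.2 with $\varepsilon=P^{-21}$. For each listed vector $v$ and each multiple $\mu\in[0,\lambda]$ of $P^{-21}$, let $c$ be the projection of $x-\mu v$ onto $X_r$. Keep the pair $(c,\mu)$ if
$$\|x-c-\mu\nabla f(c)\|\le\rho/4.\tag{3}$$

By (2), some pair has $|\mu-\mu^\circ|\le P^{-21}$ and $\|c-y^\circ\|\le2P^{-20}\le P^{-19}$. Call it the *good pair*. By (2) and the Hessian bound of Lemma B.2, its left-hand side in (3) is at most
$$P^{-19}+P^{-20}+4P^5P^{-19}\le\rho/4,$$
so it is kept. Steps 2–4 are carried out for every kept pair, and the best point found is returned. If no pair is kept, we return $x$.

**Step 2: reduction to few variables.** By Lemma B.2, the Hessian
$$H(y)=J(y)^T\,\mathrm{diag}\big(g_i''(z_i(y))A(y)_{ni}\big)\,J(y)$$
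is holomorphic, with norm at most $4P^4$, on the complex ball of radius $P^{-4}$ about $c$. The Schwarz lemma gives $\|H(y)-H(c)\|\le8P^8\|y-c\|$ there.

Let $V$ be the span of those rows of $J(c)$ whose index $i$ satisfies $|A(c)_{ni}|>P^{-5}$. Its dimension $q$ is at most $P^{12}$. Compute an orthonormal basis $v_1,\dots,v_q$ of $V$, and let $Q$ be the orthogonal projection onto $V^\perp$. Since $Q$ annihilates the selected rows,
$$\|QH(c)\|\le P\cdot(P/2)P^{-5}\cdot P=P^{-2}/2.$$
Hence $\|QH(y)\|\le P^{-2}$ for all complex $y$ with $\|y-c\|\le\rho$.

For $w=(w_0,\dots,w_q)$ in the complex polydisc $|w_j|<P^{-18}$, define
$$T_w(y)=c+\sum_{j=1}^qw_jv_j+Q\big(x-c-(\mu+w_0)\nabla f(y)\big).$$
On the complex ball $\|y-c\|\le\rho$, this map has Lipschitz constant at most $2P\cdot P^{-2}\le1/4$. By (3),
$$\|T_w(c)-c\|\le P^{-12}+\rho/4+P^{-17}\le3\rho/4.$$
So $T_w$ maps the ball into itself and has a unique fixed point $Y(w)$ there. The iterates starting at $c$ are holomorphic in $w$, are real for real $w$, and converge uniformly at rate $4^{-t}$. Therefore $Y$ is holomorphic, and real for real $w$.

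Let $\Omega=[-P^{-19},P^{-19}]^{q+1}$. For the good pair, take $w_0=\mu^\circ-\mu$ and $w_j=v_j\cdot(y^\circ-c)$. Then $w\in\Omega$, and (2) gives $T_w(y^\circ)=y^\circ$. For this pair, therefore,
$$\min_{w\in\Omega}\Phi(Y(w))=\min_{\mathbb R^d}\Phi.\tag{4}$$

**Step 3: polynomial approximation.** The functions
$$F_1(w)=\tfrac12\sum_i(Y_i(w)-x_i)^2,\qquad F_2(w)=f(Y(w))-f(c)$$
are holomorphic and bounded by $P^2$ on the polydisc. Interpolate them on $\Omega$ at $\ell$ Chebyshev nodes in each variable. We take $\ell\ge2$ to be a power of two, so that the nodes are computable with square roots.

In one variable, the remainder formula and Cauchy's estimate bound the error by $P^2(2/(P-1))^\ell\le P^22^{-\ell}$. The interpolation operator has sup-norm at most $\ell$. Telescoping over the variables bounds the total error by $(q+1)\ell^qP^22^{-\ell}$. Errors in the nodal values are amplified by at most $\ell^{q+1}$.

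We can therefore choose $\ell=\mathrm{poly}(P\log(1/\tau))$, and use $O(\ell)$ iterations of $T_w$ per node, to obtain polynomials $\hat F_1,\hat F_2$ for which
$$\hat\Phi=\hat F_1+\lambda\max\{\hat F_2+f(c)+\tau,\,0\}$$
is within $\tau/8$ of $\Phi\circ Y$ on $\Omega$. One iteration costs $O((q+1)N)$, and there are $\ell^{q+1}$ nodes.

**Step 4: minimization.** Renegar [1992] shows that the feasibility of $s$ polynomial inequalities of degree at most $e$ in $m$ real variables, with $s,e\ge2$, can be decided in $(se)^{O(m)}$ arithmetic operations and comparisons. The condition $\hat\Phi\le t$ on a box consists of $O(q+1)$ inequalities of degree at most $(q+1)\ell$.

By Cauchy's estimate, $\Phi\circ Y$ is $\mathrm{poly}(P)$-Lipschitz on $\Omega$. Starting from the value $\hat\Phi(0)$, bisect on $t$ to find a feasible level within $\tau/8$ of $\min_\Omega\hat\Phi$. Then bisect the box, always retaining a feasible half, until $\Phi\circ Y$ varies by at most $\tau/8$ on it. Its centre $w$ satisfies
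$$\Phi(Y(w))\le\min_\Omega\Phi\circ Y+\tau/2.$$
Finally, iterate $T_w$ until the value of $\Phi$ is guaranteed to be within $\tau/2$ of $\Phi(Y(w))$.

By (4), the good pair yields a point with the required property. There are $2^{\mathrm{poly}(P)}$ pairs, and each costs $N(\log_2(1/\tau))^{\mathrm{poly}(P)}$. This proves Theorem 4.3. $\square$

## A.3 Certifying stability

Define the non-linear part of neuron $i$ by
$$\psi_i(t)=g_i(z_i(x)+t)-g_i(z_i(x))-g_i'(z_i(x))\,t.$$
Then $\psi_i(0)=\psi_i'(0)=0$, $|\psi_i'|\le P$ and $|\psi_i''|\le P/2$. Subtracting the network equations at $x+\delta$ and $x$ shows that $\zeta(\delta)=z(x+\delta)-z(x)$ solves
$$\zeta=J\delta+A\psi(\zeta).\tag{5}$$

For $\xi\in\mathbb R^n$, let $E(\xi)=\mathrm{diag}\,\psi'(\xi)$, and let $\sigma(\xi)$ be the least singular value of $I-AE(\xi)$. We have
$$|\sigma(\xi)-\sigma(\xi')|\le P^2\|\xi-\xi'\|_\infty.\tag{6}$$
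By Lemma B.1, the network is $P/\sigma(\zeta(\delta))$-stable at $x+\delta$. Conversely, if it is $P$-stable there, then $\sigma(\zeta(\delta))\ge1/(2P^2)$.

Suppose $\xi$ is supported on a non-empty set $C$. Let $\sigma_C(\xi)$ be the least singular value of $M_C=I-A_{CC}E(\xi)_{CC}$. Ordering $C$ first,
$$(I-AE(\xi))^{-1}=\begin{pmatrix}I&0\\A_{C^cC}E(\xi)_{CC}&I\end{pmatrix}\begin{pmatrix}M_C^{-1}&0\\0&I\end{pmatrix}.$$
Since $M_C$ is unipotent, $\|M_C^{-1}\|\ge1$. It follows that
$$\sigma(\xi)\le\sigma_C(\xi)\le2P^2\sigma(\xi).\tag{7}$$

**The test.** Set
$$\theta=P^{-33},\qquad k=P^{83},\qquad\eta=P^{-90},\qquad G=JJ^T.$$
The preprocessing uses Lemma B.3 to compute $\hat A$ and $\hat G$, entrywise within $\eta$ of $A$ and $G$, with $\mathrm{poly}(P)$ non-zero entries in each row and column.

Join distinct neurons $i,j$ if either matrix has a non-zero entry at $(i,j)$ or $(j,i)$. A *cluster* is a non-empty set of at most $k$ neurons that is connected when neurons at graph distance at most two are regarded as adjacent. Define $\hat\sigma_C$ like $\sigma_C$, with $\hat A$ in place of $A$.

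A *witness* consists of a cluster $C$ and vectors $a\in(\theta/P^2)\mathbb Z^n$ and $\xi\in\theta\mathbb Z^n$, both supported on $C$, such that:

- **(W1)** $\|a\|_1\le r^2/\theta$ and $\|\xi\|\le P^8$;
- **(W2)** $a^T\hat Ga\le6r^2$;
- **(W3)** $\|\xi-\hat Ga-\hat A\psi(\xi)\|_\infty\le P^{10}\theta$;
- **(W4)** $\hat\sigma_C(\xi)\le P^{-3}$.

Informally, $\xi$ is an approximate and unstable response to the perturbation $J^Ta$. The test accepts if there is no witness.

Each cluster is traced by a walk of at most $2k$ steps in a graph of degree $\mathrm{poly}(P)$. There are thus $n2^{\mathrm{poly}(P)}$ triples satisfying (W1). The vector in (W3) has $\mathrm{poly}(P)$ non-zero entries, and (W4) is a definiteness test on a small matrix. So the running time is as claimed.

For any $a,\xi$ satisfying (W1) and supported on a set $C$ of size at most $k$, we have $\|a\|_1\le P^{35}$ and $\|\psi(\xi)\|_1\le P^{17}$. The choice of $\eta$ gives
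$$\eta\|a\|_1^2\le r^2,\qquad\eta\big(\|a\|_1+\|\psi(\xi)\|_1\big)\le\theta,\qquad|\hat\sigma_C(\xi)-\sigma_C(\xi)|\le k\eta P=P^{-6}.\tag{8}$$
Theorem 4.4 now follows from two lemmas.

**Lemma A.1.** *If the network is $P$-stable on $X_{3r}$, there is no witness.*

*Proof.* Suppose (W1)–(W3) hold, and put $\delta=J^Ta$. By (8), $\|\delta\|^2=a^TGa\le7r^2$, so $x+\delta\in X_{3r}$. The residual $e=\xi-J\delta-A\psi(\xi)$ satisfies
$$\|e\|_\infty\le2P^{10}\theta=2P^{-23},\qquad\|e\|\le P^8+3P^2+P^{10}\le2P^{10}.$$

We show that $\xi$ is close to the true response in every coordinate. For $0\le t\le1$, let $\xi_t$ solve
$$\xi_t=J\delta+te+A\psi(\xi_t).$$
Since $A$ is strictly triangular, the solution is unique and smooth in $t$. In particular, $\xi_0=\zeta(\delta)$ and $\xi_1=\xi$. Stability gives $\|\xi_0\|\le3P^2$ and $\sigma(\xi_0)\ge1/(2P^2)$. With $E_t=E(\xi_t)$, differentiation gives
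$$\dot\xi_t=(I-AE_t)^{-1}e=e+(I-AE_t)^{-1}AE_te.$$

Consider the maximal interval starting at $0$ on which $\sigma(\xi_t)\ge1/(4P^2)$. On it, the first expression gives $\|\xi_t\|\le3P^2+8P^{12}\le P^{13}$. Thus
$$\|E_te\|\le\|E_t\|_F\|e\|_\infty\le\tfrac12P^{14}\|e\|_\infty.$$
The second expression then gives
$$\|\dot\xi_t\|_\infty\le(1+2P^{17})\|e\|_\infty\le P^{-5}.$$
By (6), $\sigma(\xi_t)\ge1/(2P^2)-P^{-3}>1/(4P^2)$ on this interval, which is therefore all of $[0,1]$. By (7) and (8),
$$\hat\sigma_C(\xi)\ge1/(4P^2)-P^{-6}>P^{-3},$$
so (W4) fails. $\square$

**Lemma A.2.** *If the network is not $P^7$-stable on $X_r$, there is a witness.*

*Proof.* We have $\sigma(\zeta(0))=1$, while $\sigma(\zeta(\delta))<P^{-6}$ for some $\|\delta\|\le r$. Let $\delta^*$ be the first point on the segment from $0$ to $\delta$ at which the value is $P^{-6}$. The network is $P^7$-stable up to that point, so $\zeta^*=\zeta(\delta^*)$ has norm at most $P^8$.

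Round each coordinate of $\zeta^*$ towards zero to a multiple of $\theta$, and call the result $\xi$. It has norm at most $P^8$ and at most $P^{16}/\theta^2=P^{82}$ non-zero entries. Moreover, $|\psi_i(\zeta_i^*)-\psi_i(\xi_i)|\le(P/2)|\zeta_i^*|\theta$, so
$$\|A(\psi(\zeta^*)-\psi(\xi))\|\le P^{10}\theta/2.$$

Next start with $a=0$. While some coordinate $i$ of $J(\delta^*-J^Ta)$ has modulus above $\theta$, add $\theta/P^2$ times its sign to $a_i$. The rows of $J$ have norm at most $P$, so each step lowers $\|\delta^*-J^Ta\|^2$ by at least $\theta^2/P^2$. The process stops after at most $P^2r^2/\theta^2\le P^{70}$ steps, with
$$\|a\|_1\le r^2/\theta,\qquad\|J^Ta\|\le2r,\qquad\|J\delta^*-Ga\|_\infty\le\theta.$$

The union $S$ of the two supports has at most $k$ elements, and (W1) holds. By (5) and (8), the residual in (W3) is at most $3\theta+P^{10}\theta/2\le P^{10}\theta$. By (6), $\sigma(\xi)\le2P^{-6}$. Hence $S$ is non-empty, and (7) and (8) give
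$$\hat\sigma_S(\xi)\le4P^{-4}+P^{-6}\le P^{-3}.$$

Split $S$ into its maximal clusters. The matrix $\hat A_{SS}$ is block diagonal with respect to them, so the restriction of $\xi$ to some cluster $C$ satisfies (W4). Restrict $a$ to $C$ as well. Then (W1) persists.

Distinct clusters are at distance at least three, so their closed neighbourhoods are disjoint. The residual in (W3) is the sum of the residuals of the clusters, and these have disjoint supports. Thus (W3) persists.

Finally, $a^T\hat Ga$ is the sum of the corresponding terms for the clusters. Since $G$ is positive semidefinite, the term for a cluster $C'$ is at least $-\eta\|a_{C'}\|_1^2$. The term for $C$ is therefore at most
$$a^TGa+2\eta\|a\|_1^2\le6r^2,$$
which is (W2). $\square$

## A.4 The complete algorithm

First compute $K_0$ between $\max\{\|J\|,\|A\|\}$ and twice that value. The power method with a random start does this with $\mathrm{poly}(\log N)$ matrix–vector products and failure probability at most $1/(2N)$ [Kuczyński and Woźniakowski, 1992].

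> **Algorithm A.1: Computation of a minimal perturbation**
>
> 1. Set $P=\max\{200,4B,K_0\}$.
> 2. Run the preprocessing of Theorem 4.4. Set $\lambda=P^3$ and $\tau=4^{-p}P^{-13}$ in (1).
> 3. For each multiple $r\in(0,P]$ of $P^{-5}$ that the stability test accepts:
>    - compute $\hat y$ by Theorem 4.3, with $P^7$ in place of $P$;
>    - if $f(\hat y)<0$ and $\Phi(\hat y)\le r^2/2$, return $\delta=\hat y-x$.
> 4. Double $P$ and go to step 2.

*Proof of Theorem 4.1.* The failure probabilities sum to less than $1/N$. Assume that no failure occurs. Let $y^*$ satisfy $\|y^*-x\|=\Delta$ and $f(y^*)=0$.

*Correctness.* The function $\Phi$ is continuous and coercive. If $\Phi(\hat y)\le r^2/2$, all its global minimizers lie in $X_r$. Theorem 4.3 then gives
$$\|\delta\|^2\le2\Phi(\hat y)\le2\Phi(y^*)+2\tau=\Delta^2+2(\lambda+1)\tau\le\Delta^2+4^{-p}.$$
Hence $\|\delta\|\le\Delta+2^{-p}$. Also $\Delta\le\|\delta\|$, because $f(\hat y)<0$.

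*Termination.* Suppose $P\ge4\kappa$, and consider a grid value $r\in[\Delta+P^{-5},\Delta+2P^{-5}]$. Lemma B.2, with $P/2$ in place of $P$, shows that the network is $P$-stable on $X_{3r}$. So the test accepts.

The definition of $\gamma$, applied along the segment from $x$ to $y^*$, gives $\|\nabla f(y^*)\|\ge\gamma\ge1/P$. Step a distance $2P\tau$ from $y^*$ against the gradient. By Lemma B.2, the value of $f$ there is at most $-2\tau+8P^6\tau^2\le-\tau$. Therefore
$$\min\Phi+\tau\le\tfrac12(\Delta+2P\tau)^2+\tau\le\tfrac12\Delta^2+(P^2+1)\tau\le\tfrac12r^2.$$
The minimizers thus lie in $X_r$, and $\Phi(\hat y)\le\Delta^2/2+(P^2+1)\tau\le r^2/2$.

If $f(\hat y)\ge0$, put $t=\|\hat y-x\|$. Since $\lambda\gamma\ge\Delta$,
$$\Phi(\hat y)\ge\tfrac12t^2+\lambda\gamma\max\{\Delta-t,0\}+\lambda\tau\ge\tfrac12\Delta^2+P^3\tau,$$
a contradiction. The algorithm therefore stops with $P=O(\kappa)$, and Theorems 4.3 and 4.4 give part 1.

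For part 2, use the deterministic preprocessing. Obtain $K_0$ by testing $t^2I-A^TA$ and $t^2I-JJ^T$ for positive definiteness at $t=2,4,\dots$, which costs $O(N^3\log\kappa)$. For part 3, take $K_0=\bar K$ and omit the preprocessing and the test. $\square$

*Several classes.* With $C$ classes, include as neurons the $C-1$ margins $f_j$ of the predicted class, and put $f=\min_jf_j$. Then $\Phi=\min_j\Phi_j$, where $\Phi_j$ is (1) for $f_j$. Apply Theorem 4.3 to each $\Phi_j$ and keep the best point. In the termination argument, use a margin with $f_j(y^*)=0$. Its gradient at $y^*$ has norm at least $\gamma$, because $f_j\ge f$. The rest is unchanged, and the time grows by a factor of at most $C$.

## A.5 The condition number

*Proof of Proposition 5.1.* The function $m(s)=\min_{X_s}f$ is continuous and non-increasing. Let $\nu$ be the image under $m$ of Lebesgue measure on $[0,r]$. Let $\Delta_t\le r$ be the robustness of $f-t$.

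If its crossing rate is below $\gamma_0$, there is an $s<\Delta_t$ with $0<m(s)-t<\gamma_0(\Delta_t-s)$. The interval $I=[t,m(s)]$ then satisfies
$$\nu(I)\ge\Delta_t-s>|I|/\gamma_0.$$
So the uncentred maximal function of $\nu$ exceeds $1/\gamma_0$ at $t$. The Hardy–Littlewood inequality on the line bounds the measure of such $t$ by $2\gamma_0\nu(\mathbb R)=2r\gamma_0$. $\square$

*Proof of Proposition 5.2.* Move along a segment from $x$ within $X_P$, and put $E=D(y)-D(x)$. As long as $\|J(y)\|\le P^4$, we have $\|E\|_F\le P^6/2$. Hence
$$\|(AE)^2\|\le P\|EAE\|_F\le P\eta\|E\|_F^2\le1/4.$$
The identity $(I-AE)^{-1}=(I+AE)(I-(AE)^2)^{-1}$ and Lemma B.1 give $\|J(y)\|\le2P^3<P^4$. By continuity, these bounds hold on the whole segment. Finally, $J(y)-J=AEJ(y)$, and the last row of $AE$ has norm at most $\eta\|E\|_F$. Thus $\|\nabla f(y)-\nabla f(x)\|\le P^9\eta$. $\square$

*Proof of Proposition 5.3.* Take a simple graph with $m$ vertices and maximum cut $c$. Let $M$ be its signed vertex–edge incidence matrix divided by $\sqrt m$. Then $\|M\|\le1$ and
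$$\max_{\|y\|\le1}\frac{\|My\|_1}{\sqrt m}=\max_{s\in\{\pm1\}^m}\frac{\|M^Ts\|}{\sqrt m}=\frac{2\sqrt c}{m}\le1.$$
At the sample $0$, consider
$$f(y_0,y)=R-y_0-\frac1{\sqrt m}\sum_{i=1}^m\varphi((My)_i),$$
where $\varphi(t)$ is $|t|$ or $\log\cosh t$. In both cases the norms defining $K$ are at most $2$ wherever they exist. Increasing $y_0$ by the value of $f$ reaches the boundary, so $\gamma\ge1$.

For $|t|=\mathrm{ReLU}(t)+\mathrm{ReLU}(-t)$ and $R=1$, we get $\Delta=(1+4c/m^2)^{-1/2}$. Thus $O(\log m)$ digits determine $c$, which proves part 2.

The function $\log\cosh t$ satisfies Assumption 3.1 with $B=4$ and lies between $|t|-1$ and $|t|$. With $R=m^3$, the robustness is within $\sqrt m$ of $m^3(1+4c/m^2)^{-1/2}$. For different $c$, these values differ by at least $m/2$. So $p=1$ determines $c$ for large $m$, while $\kappa=O(m^3)$. Under the Exponential Time Hypothesis, Max-Cut has no $2^{o(m)}$-time algorithm, by the sparsification lemma [Impagliazzo et al., 2001] and the standard linear-size reduction from 3-SAT. This proves part 1. $\square$

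# B Auxiliary results

**Lemma B.1.** *For inputs $y,c$ and $E=D(y)-D(c)$,*
$$J(y)=(I-A(c)E)^{-1}J(c),\qquad A(y)=(I-A(c)E)^{-1}A(c),$$
$$(I-A(c)E)^{-1}=I+A(y)E.$$

*Proof.* All inverses exist by strict triangularity. The factorization $I-WD(y)=(I-WD(c))(I-A(c)E)$ gives the first two identities. The second gives $(I-A(c)E)(I+A(y)E)=I$. $\square$

**Lemma B.2.** *Suppose the network is $P$-stable at a real point $c$. Then $z$ is holomorphic on the complex ball $\|y-c\|<P^{-4}$, and the network is $2P$-stable there. On this ball,*
$$\nabla^2f(y)=J(y)^T\,\mathrm{diag}\big(g_i''(z_i(y))A(y)_{ni}\big)\,J(y),\qquad\|\nabla^2f(y)\|\le4P^4.$$

*Proof.* The map $z$ is holomorphic wherever all pre-activations lie in the strip. Move along a segment from $c$. As long as $\|J(y)\|\le2P$, we have $\|z(y)-z(c)\|\le2P^{-3}$. The pre-activations then stay away from the edges of the strip, and $\|D(y)-D(c)\|\le P^{-2}$. Lemma B.1 bounds $\|J(y)\|$ and $\|A(y)\|$ by $P/(1-1/P)<2P$. By continuity, this holds on the whole segment.

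For nearby $y$ and $y'$, Lemma B.1 gives $J(y')-J(y)=A(y')(D(y')-D(y))J(y)$. Taking the last row and letting $y'\to y$ yields the formula, which for layered networks appears in Singla and Feizi [2020]. Its norm is at most $(2P)^2(P/2)(2P)=4P^4$. $\square$

**Lemma B.3.** *Let $M$ be an $n\times n$ matrix with $\|M\|\le P^2$ that can be applied to a vector in time $O(N)$, and let $0<\eta,\alpha<1$. With probability at least $1-\alpha$, in time $N\,\mathrm{poly}((P/\eta)\log(N/\alpha))$, one can compute $\hat M$ with $|\hat M_{ij}-M_{ij}|\le\eta$ and at most $16P^4/\eta^2$ non-zero entries in each row and column. Deterministically, time $O(N^2)$ suffices.*

*Proof.* Write the indices with $\ell=\lceil\log_2(n+1)\rceil$ bits. Let $\beta$ be the largest power of two not exceeding $\eta^2/(2(\ell+1)P^4)$. Draw a vector $s$ whose entries are independently a random sign with probability $\beta$, and zero otherwise. Let $s^{(t)}$ be $s$ with the signs reversed at the indices whose $t$-th bit is $1$.

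For each row $i$, propose the column whose $t$-th bit records whether $(Ms)_i$ and $(Ms^{(t)})_i$ have opposite signs. Suppose $|M_{ij}|>\eta$. In each of these $\ell+1$ sums, the contribution of the columns other than $j$ has variance at most $\beta P^4$. By Chebyshev's inequality, all these contributions are below $\eta$ in modulus with probability at least $1/2$, independently of $s_j$. So $j$ is proposed with probability at least $\beta/2$. After $O(\beta^{-1}\log(N/\alpha))$ repetitions, all such entries have been proposed with probability at least $1-\alpha/2$.

For a uniform sign vector $s$, the variable $(Ms)_is_j$ has mean $M_{ij}$ and variance at most $P^4$. A median of means over $O(P^4\eta^{-2}\log(N/\alpha))$ such vectors estimates all proposed entries within $\eta/4$, with probability at least $1-\alpha/2$. Keep the estimates of modulus at least $\eta/2$, and set all other entries to zero. The error is at most $\eta$. Every kept entry has $|M_{ij}|\ge\eta/4$, which gives the sparsity bound.

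Deterministically, compute all $n$ columns and discard the entries of modulus at most $\eta$. $\square$
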